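# Sharp Minimax Rates for Sparse Tensor Discriminant Analysis with Unbounded Separation and Arbitrary Covariance Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known minimax rates for sparse tensor discriminant analysis require bounded class separation, well-conditioned covariance factors, and a sample size of at least the order $s\log p$. They coincide with the rates for vectors. We remove all three restrictions and obtain matching nonasymptotic bounds for the estimation error and for the logarithm of the ratio of the misclassification risk to the Bayes risk. The bounds are sharp in the sample size, sparsity, tensor shape, separation and confidence level. The rates contain a covariance term governed by the longest mode and, for classification, an intercept term. For strong signals, the tensor structure can reduce the necessary sample size from $s^2\log p$ to $s\log p$. With well-conditioned factors, a polynomial-time estimator attains the rates without knowing the sparsity or the separation. The classification rate extends to the true misclassification risk for any fixed number of classes.

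**Keywords:** Discriminant analysis; Kronecker covariance; minimax optimality; sparsity; tensor

## 1. Introduction

Tensor discriminant analysis (TDA) classifies array-valued observations, such as images or multichannel recordings, under a Gaussian model whose covariance is a Kronecker product. This structure greatly reduces the number of covariance parameters. A basic question is how much it improves the best achievable classifier.

Pan, Mai and Zhang (2019) introduced a penalized estimator, called HD-TDA below, for a discriminant tensor with $s$ nonzero entries out of $p$. The closest work to ours is Min and Mai (n.d.). They give the rate $s\log p/n$ for its squared estimation error and excess risk, with matching lower bounds. They assume that the Mahalanobis separation $\Delta$ is of constant order, that the covariance factors have bounded eigenvalues, and that $s\log p\lesssim n$. Other structural assumptions have since been studied, including envelopes (Wang, Wang and Zhang, 2024) and low CP rank (Chen, Han and Li, 2024). For vectors, Cai and Zhang (2019) allow $\Delta\to\infty$ and determine the excess risk up to a factor $e^{o(\Delta^2)}$. The upper bound of Fang et al. (2023) is within a factor $\Delta^2$ of the lower bound recorded there.

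The rate $s\log p/n$ is also achieved by vectorizing the data, so it shows no benefit of the tensor model. We show that the benefit appears when $\Delta$ is allowed to grow. Let $p_1$ be the length of the longest mode, $q=p/p_1$ and $s_1=\min(s,p_1)$. At a fixed confidence level, the minimax squared estimation error is of order $\min(\Delta^2,\rho^2)$, where
$$\rho^2\asymp \frac{s\log(ep/s)}{n}+\Delta^2\,\frac{s_1\log(ep_1/s_1)}{nq}.$$
For $\Delta$ bounded away from zero, the minimax value of $\log(\text{risk}/\text{Bayes risk})$ is of order
$$\min\Big\{\Delta^2,\ \rho^2+\min\Big(\frac{\Delta^2}{n},\frac{\Delta}{\sqrt n}\Big)\Big\}.$$
These rates hold as soon as $n$ exceeds a constant, with or without eigenvalue bounds. The lower bounds apply to all classifiers, linear or not.

Section 2 describes the model and the estimators. Section 3 states the results, Section 4 works out examples, and Section 5 discusses limitations. All proofs are in the supplementary material at the end.

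## 2. Background

### 2.1. Notation

We order the modes so that $p_1\ge\dots\ge p_M$, and put $p=\prod_m p_m$ and $q=p/p_1$. A tensor $\mathbf A\in\mathbb R^{p_1\times\dots\times p_M}$ is identified with its vectorization, and $\times_m$ is the mode-$m$ product. We write $\|\mathbf A\|_0$ for the number of nonzero entries, and $\|\mathbf A\|_1$, $\|\mathbf A\|_F$ for the entrywise $\ell_1$ and $\ell_2$ norms. The $\ell_2$ norm of the $k$ entries of largest magnitude is $\|\mathbf A\|_{(k)}$. Further,
$$\|\mathbf A\|_\Sigma^2=\langle \mathbf A,\Sigma\mathbf A\rangle,\qquad N_k(\mathbf A)=\|\mathbf A\|_F+\|\mathbf A\|_1/\sqrt k .$$
For a matrix, $\|\cdot\|$ is the operator norm, and $\operatorname{cond}$ is the ratio of the extreme singular values. The standard normal density and distribution function are $\phi$ and $\Phi$. Define
$$\psi(k,d)=(k\wedge d)\log\frac{ed}{k\wedge d},\qquad H(x)=x^2\wedge|x|.$$
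The function $\psi$ is nondecreasing in both arguments, and $\psi(2k,d)\le2\psi(k,d)$. Also, $H(x+y)\le4H(x)+4H(y)$, and $H(\lambda x)\le\lambda^2H(x)$ for $\lambda\ge1$.

Constants $c,C$, including those implicit in $\lesssim$ and $\asymp$, may depend on $M$ and on the quantities $K,\pi_0,\Delta_0$ introduced below. They may depend on the eigenvalue bound $\kappa$ only in statements that assume $\kappa<\infty$. They depend on nothing else.

### 2.2. The Model and the Sparsity Assumption

We observe $n$ independent copies $(Y^i,\mathbf X^i)$ of a pair with $\mathrm P(Y=k)=\pi_k$ for $k=1,\dots,K$, and
$$\mathbf X\mid (Y=k)\sim N(\boldsymbol\mu_k,\Sigma),\qquad \Sigma=\Sigma_M\otimes\dots\otimes\Sigma_1. \tag{2.1}$$
The factors $\Sigma_m$ are positive definite. All parameters are unknown and are denoted collectively by $\theta$.

Until Section 3.2 we take $K=2$. Put
$$\boldsymbol\delta=\boldsymbol\mu_2-\boldsymbol\mu_1,\qquad \boldsymbol\mu=\tfrac12(\boldsymbol\mu_1+\boldsymbol\mu_2),\qquad \omega=\log(\pi_2/\pi_1),\qquad \mathbf B=\Sigma^{-1}\boldsymbol\delta .$$
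The Bayes rule assigns $\mathbf z$ to class 2 when $\langle\mathbf B,\mathbf z-\boldsymbol\mu\rangle+\omega>0$. The separation is $\Delta=\|\mathbf B\|_\Sigma$. Sparsity is imposed only on $\mathbf B$.

### 2.3. The Estimators

Fix a confidence parameter $t\ge2$ and set
$$a_k^2=\frac{\psi(k,p)+t}{n},\qquad \epsilon_k^2=\frac{\psi(k,p_1)+t}{nq}. \tag{2.2}$$
Let $\widehat{\boldsymbol\delta},\widehat{\boldsymbol\mu},\widehat\omega$ be computed from the class sample means and proportions.

Using only the labels, choose an orthonormal basis $v_1,\dots,v_{n-2}$ of the orthogonal complement of the two class indicators in $\mathbb R^n$. Form the contrasts $\mathbf E_j=\sum_i v_{ji}\mathbf X^i$. Given the labels, these are independent $N(0,\Sigma)$ tensors.

**Covariance estimator.** Take an index set $\mathcal I$ and weight matrices $W_m$ with $p_m$ columns. Let $F_{j,m}$ be the mode-$m$ unfolding of $\mathbf E_j$ after multiplication by $W_l$ along every mode $l\ne m$. Define
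$$S_m=\frac1{|\mathcal I|}\sum_{j\in\mathcal I}F_{j,m}F_{j,m}^T,\qquad T=\frac1{|\mathcal I|}\sum_{j\in\mathcal I}\|\mathbf E_j\times_1W_1\cdots\times_MW_M\|_F^2,$$
$$\widehat\Sigma=T^{1-M}\,S_M\otimes\dots\otimes S_1. \tag{2.3}$$
For $M=1$ this is a sample covariance matrix, and we take $W_1=I$ and use all contrasts. For $M\ge2$ we use two choices.

*Identity weights* take $W_m=I$ and use all contrasts. Then $\widehat\Sigma$ is the Kronecker product used by Min and Mai, divided by $(T/p)^{M-1}$. Some rescaling is necessary, because the unscaled product estimates $\{\operatorname{tr}(\Sigma)/p\}^{M-1}\Sigma$.

*Preconditioned weights* come from the following recursion, whose input is $2N$ matrices $U_1,\dots,U_{2N}$ of size $d\times d$. Let $b=3000$, $r^*=\lceil\log_bd\rceil$ and $d_r=\lceil d/b^{r^*-r}\rceil$, so that $d_0=1$ and $d_{r^*}=d$. For $i\le N$ and $0\le r<r^*$, let $U_i^{(r)}$ be the leading $d_{r+1}\times d_r$ block of $U_i$ if $r^*-r$ is odd, and of $U_{N+i}^T$ otherwise. Set
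$$V_0=1,\qquad V_{r+1}=\Big(\sum_{i=1}^NU_i^{(r)}V_r^2\,U_i^{(r)T}\Big)^{-1/2}, \tag{2.4}$$
and output $V_{r^*}$. This is the flip-flop update of Dutilleul (1999), run on blocks of geometrically increasing size.

We apply the recursion with $N=\lfloor(n-2)/3\rfloor$ to two-way slices of the first $2N$ contrasts, with all other indices fixed at 1.

- For $m\ge2$, use the leading $p_m\times p_m$ slices with rows in mode $m$ and columns in mode 1. The output is $W_m$.
- For $m=1$, use the leading $p_2\times p_2$ slices with rows in mode 1 and columns in mode 2. Pad the output with zero columns to obtain $W_1\in\mathbb R^{p_2\times p_1}$.

The remaining contrasts form $\mathcal I$.

**Discriminant estimators.** Let $\mathcal F(\mathbf A)=\langle\mathbf A,\widehat\Sigma\mathbf A\rangle-2\langle\mathbf A,\widehat{\boldsymbol\delta}\rangle$. The *subset estimator* uses preconditioned weights and is
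$$\widehat{\mathbf B}\in\arg\min\{\mathcal F(\mathbf A):\|\mathbf A\|_0\le s\}. \tag{2.5}$$

The *adaptive HD-TDA estimator* uses identity weights and a bound $\kappa<\infty$ on the eigenvalues of $\Sigma_m$ and $\Sigma_m^{-1}$. Let $c_1$ be a sufficiently small constant and $C_\star$ a sufficiently large one. Put $\bar k=\max\{k\le p:\epsilon_k\le c_1\}$. For $1\le k\le\bar k$, define
$$\widehat\rho_k=a_k+\epsilon_k\|\widehat{\boldsymbol\delta}\|_{(k)},\qquad \widehat{\mathbf B}^{(k)}\in\arg\min_{\mathbf A}\Big\{\mathcal F(\mathbf A)+\frac{C_\star\widehat\rho_k}{\sqrt k}\|\mathbf A\|_1\Big\}. \tag{2.6}$$
Output $\widehat{\mathbf B}=\widehat{\mathbf B}^{(\widehat k)}$, where $\widehat k$ is the smallest $k$ such that
$$N_j(\widehat{\mathbf B}^{(k)}-\widehat{\mathbf B}^{(j)})\le72\kappa^MC_\star\widehat\rho_j\quad\text{for all }k\le j\le\bar k. \tag{2.7}$$
This requires at most $p$ convex quadratic programs and uses neither $s$ nor $\Delta$. The selection rule follows Lepski (1991), whose method was applied to the Lasso by Bellec, Lecué and Tsybakov (2018). Tuning by an estimate of the separation follows Cai and Zhang (2019).

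For either estimator, the classifier $\widehat{\mathcal C}$ assigns $\mathbf z$ to class 2 when $\langle\widehat{\mathbf B},\mathbf z-\widehat{\boldsymbol\mu}\rangle+\widehat\omega>0$. A minimizer that does not exist is replaced by zero. If any other required quantity is undefined, we output $\widehat{\mathbf B}=0$ and a constant classifier.

## 3. Main Results

We treat two classes first and then any fixed number of classes.

### 3.1. Binary Classification

#### 3.1.1. Parameter Space and the Relative Misclassification Risk

Fix $\pi_0\in(0,1/2]$ and $\Delta_0>0$. For $\kappa\in(1,\infty]$, let $\mathcal G(s,\Delta,\kappa)$ be the set of parameters in (2.1) with
$$\pi_1,\pi_2\ge\pi_0,\qquad \|\mathbf B\|_0\le s,\qquad \|\mathbf B\|_\Sigma=\Delta,\qquad \kappa^{-1}I\preceq\Sigma_m\preceq\kappa I\ \text{ for all }m.$$
For $\kappa=\infty$, the last condition is dropped.

Let $R_\theta(\mathcal C)$ be the probability that a fixed classifier $\mathcal C$ mislabels a new observation, and let $R_{\rm opt}(\theta)$ be the Bayes risk. We use the loss
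$$L_\theta(\mathcal C)=\log\{R_\theta(\mathcal C)/R_{\rm opt}(\theta)\}.$$
The excess risk equals $R_{\rm opt}(e^{L_\theta}-1)$, and $R_{\rm opt}\asymp\Delta^{-1}e^{-\Delta^2/8}$ for $\Delta\ge\Delta_0$. Our rates are
$$\rho^2=a_s^2+\Delta^2\epsilon_s^2,\qquad \ell=\rho^2+H\big(\Delta\sqrt{t/n}\big). \tag{3.1}$$

#### 3.1.2. Upper Bound

**Theorem 3.1.** *There is a constant $c_0>0$ with the following property. Let $2\le t\le c_0n$, $1\le s\le p$ and $\Delta>0$. Use the subset estimator if $\kappa=\infty$, and the adaptive HD-TDA estimator if $\kappa<\infty$. For every $\theta\in\mathcal G(s,\Delta,\kappa)$, both statements below hold with probability at least $1-e^{-t}$.*

(i) *(Estimation error) If $\epsilon_s\le c_1$, then $\|\widehat{\mathbf B}-\mathbf B\|_\Sigma^2\le C\rho^2$.*

(ii) *(Prediction error) If $\Delta\ge\Delta_0$, then $L_\theta(\widehat{\mathcal C})\le C(\Delta^2\wedge\ell)$.*

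The zero estimator has squared error $\Delta^2$, and $\epsilon_s>c_1$ implies $\rho>c_1\Delta$. The estimation rate $\Delta^2\wedge\rho^2$ is therefore attainable in all cases. For $\kappa<\infty$, the norms $\|\cdot\|_\Sigma$ and $\|\cdot\|_F$ are equivalent.

**Remark 1.** Suppose that $\Delta\asymp1$, $\kappa<\infty$ and $s\log(ep/s)\le cn$, and take $t=2\vee\log p$. Both bounds are then of order $s\log(ep/s)/n$, with probability at least $1-1/p$. This recovers the rates in Theorem 3.1 of Min and Mai, with a sharper logarithm.

**Remark 2.** Apart from the confidence term, the condition in (i) is $nq\gtrsim\psi(s,p_1)$. If $p_1\le q$, as for square matrices and cubic tensors, it holds for every $s$ once $n$ exceeds a constant. The reason is that a sparse support lies in a product of small index sets, on which $\widehat\Sigma$ factorizes. The union bound can thus be taken one mode at a time.

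**Remark 3.** Franks et al. (2026) and He and Cheng (2026) obtain guarantees for the tensor normal maximum likelihood estimator without eigenvalue bounds. For fixed $M$, the latter require $nq\gtrsim p_1$, which is necessary for estimating all of $\Sigma_1$. Theorem 3.1 allows $p_1$ to be exponentially larger than $nq$, and its proof does not use those results.

#### 3.1.3. Lower Bound

**Theorem 3.2.** *Let $1<\kappa<\infty$, $2\le s\le p$, $2\le t\le n$ and $\Delta>0$. Write $\mathcal G=\mathcal G(s,\Delta,\kappa)$.*

(i) *(Estimation error) Every estimator $\widetilde{\mathbf B}$ satisfies*
$$\sup_{\theta\in\mathcal G}\mathrm P_\theta\big\{\|\widetilde{\mathbf B}-\mathbf B\|_\Sigma^2\ge c(\Delta^2\wedge\rho^2)\big\}>e^{-t}.$$

(ii) *(Prediction error) If $\Delta\ge\Delta_0$, every data-dependent classifier $\widetilde{\mathcal C}$ satisfies*
$$\sup_{\theta\in\mathcal G}\mathrm P_\theta\big\{L_\theta(\widetilde{\mathcal C})\ge c(\Delta^2\wedge\ell)\big\}>e^{-t}.$$

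By inclusion, the same bounds hold for $\kappa=\infty$. Hence, for $s\ge2$ and $2\le t\le c_0n$, the smallest errors that can be guaranteed with confidence $1-e^{-t}$ are of order $\Delta^2\wedge\rho^2$ and $\Delta^2\wedge\ell$. When $\ell\le1$, the minimax excess risk is of order
$$\frac{e^{-\Delta^2/8}}{n\Delta}\Big\{s\log\frac{ep}{s}+\Delta^2\Big(t+\frac{\psi(s,p_1)}{q}\Big)\Big\}. \tag{3.2}$$
For vectors and fixed $t$, this is $\Delta e^{-\Delta^2/8}s\log(ep/s)/n$. This closes the gap of order $\Delta^2$ mentioned in the introduction.

### 3.2. Classification with Any Number of Classes

Fix $K\ge2$ and $\pi_0\in(0,1/K]$. Put $\mathbf B_{kl}=\Sigma^{-1}(\boldsymbol\mu_l-\boldsymbol\mu_k)$ and $\Delta_{kl}=\|\mathbf B_{kl}\|_\Sigma$. Define $\mathcal G_K(s,\Delta,\kappa)$ by the same eigenvalue condition as before, together with
$$\min_k\pi_k\ge\pi_0,\qquad \max_{k<l}\|\mathbf B_{kl}\|_0\le s,\qquad \min_{k<l}\Delta_{kl}=\Delta .$$
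All pairs must be separated, but the separations may have very different orders.

For each pair $k<l$, apply the binary procedure to the observations from those two classes, with $t+2\log K$ in place of $t$. Call the results $\widehat{\mathbf B}_{kl}$ and $\widehat{\mathcal C}_{kl}$. Let $\widehat{\mathcal C}$ be the knockout rule: class 1 meets class 2, the winner meets class 3, and so on. Tournament reductions of this kind are studied by Beygelzimer, Langford and Ravikumar (2009).

**Theorem 3.3.** *Let $\kappa\in(1,\infty]$, $2\le s\le p$, $\Delta\ge\Delta_0$ and $2\le t\le cn$.*

(i) *For every $\theta\in\mathcal G_K(s,\Delta,\kappa)$, with probability at least $1-e^{-t}$,*
$$L_\theta(\widehat{\mathcal C})\le C(\Delta^2\wedge\ell).$$
*If $\epsilon_s\le c$, then on the same event $\|\widehat{\mathbf B}_{kl}-\mathbf B_{kl}\|_\Sigma^2\le C(a_s^2+\Delta_{kl}^2\epsilon_s^2)$ for all $k<l$.*

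(ii) *The lower bound in Theorem 3.2(ii) holds over $\mathcal G_K(s,\Delta,\kappa)$.*

For $K>2$, Min and Mai bound a "strong" misclassification rate, which sums pairwise error probabilities. Theorem 3.3 concerns the misclassification risk itself, and its rate involves only the smallest separation.

## 4. Examples

Let $s\ge2$ and $\Delta\ge\Delta_0$. Some classifier satisfies $R_\theta/R_{\rm opt}\to1$ in probability, uniformly over the parameter space, if and only if $n/n^*\to\infty$, where
$$n^*=s\log(ep/s)+\Delta^2\{1+\psi(s,p_1)/q\}.$$
Sufficiency follows by letting $t\to\infty$ slowly, and necessity by taking $t=2$. The table gives the orders for fixed $t$, with $\psi_s=s\log(ep/s)$.

| Shape | $n\rho^2$ | $n^*$ |
|---|---|---|
| vector | $\Delta^2\psi_s$ | $\Delta^2\psi_s$ |
| $p_1\times q$ matrix, $s\le\sqrt{p_1}$ | $(1+\Delta^2/q)\psi_s$ | $(1+\Delta^2/q)\psi_s+\Delta^2$ |
| $d\times d$ matrix | $\psi_s+\Delta^2\psi(s,d)/d$ | $\psi_s+\Delta^2$ |
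| $d\times d\times d$ tensor | $\psi_s+\Delta^2\psi(s,d)/d^2$ | $\psi_s+\Delta^2$ |

For balanced shapes, the Kronecker structure turns the product $\Delta^2\psi_s$ into the sum $\psi_s+\Delta^2$. Knowing the covariance would not reduce this further, because the lower bounds for these two terms use $\Sigma=I$.

For instance, take well-conditioned factors and $s\le\sqrt p$ coefficients of constant size, so that $\Delta^2\asymp s$. Then $n^*\asymp s^2\log p$ for an unstructured covariance, but $n^*\asymp s\log p$ for a square matrix or a cube.

## 5. Discussion

The three terms of $\ell$ are the costs of learning the mean difference, the covariance and the intercept. For bounded $\Delta$ the first dominates, which explains why the earlier rates do not depend on the shape of the tensor.

We have not tracked the dependence on $M$, $K$ or $\pi_0$. Without eigenvalue bounds, our estimator needs $s$ and a combinatorial search, and we do not know whether a polynomial-time method attains the same rates. Finally, the results describe quantiles of the loss. For very large $\Delta$, the expected misclassification risk can be dominated by rare training samples and would need a separate analysis.

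## Supplementary Material

Write $Q(x)=\Phi(-\sqrt x/2)$. Two Gaussian densities with a common covariance and Mahalanobis distance $d$ have overlap $\int f\wedge f'=2Q(d^2)$.

Craig's (1991) formula states that $\Phi(-z)=\pi^{-1}\int_0^{\pi/2}\exp\{-z^2/(2\sin^2\varphi)\}\,d\varphi$ for $z\ge0$. Hence, for a finite measure $\nu$ on $[1/8,\infty)$,
$$Q(x)=\int e^{-\alpha x}\,\nu(d\alpha),\qquad Q(x+y)\le e^{-y/8}Q(x)\quad(x,y\ge0). \tag{S.1}$$
Considering the closest pair of classes gives $R_{\rm opt}\ge2\pi_0Q(\Delta^2)$ for every $K$. Thus every classifier satisfies
$$L_\theta(\mathcal C)\le C\Delta^2\qquad(\Delta\ge\Delta_0). \tag{S.2}$$

### A. Proof of Theorem 3.1

For a nonzero positive semidefinite matrix $\Gamma$, let $\mathrm r(\Gamma)=\operatorname{tr}\Gamma/\|\Gamma\|$. The first lemma is standard.

**Lemma A.1.** *Let $Z$ have $k$ rows and independent standard normal entries. With probability at least $1-2e^{-x}$,*
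$$\Big\|\frac{Z\Gamma Z^T}{\operatorname{tr}\Gamma}-I\Big\|\le C\Big(\sqrt{\frac{k+x}{\mathrm r(\Gamma)}}+\frac{k+x}{\mathrm r(\Gamma)}\Big).$$

*Proof.* For a unit vector $u$, Lemma 1 of Laurent and Massart (2000) gives
$$|u^TZ\Gamma Z^Tu-\operatorname{tr}\Gamma|\le2\|\Gamma\|_F\sqrt y+2\|\Gamma\|y$$
with probability at least $1-2e^{-y}$. Take $y=x+k\log9$ and a union bound over a $1/4$-net of the sphere with at most $9^k$ points. The operator norm is at most twice the maximum over the net. Finally, use $\|\Gamma\|_F^2\le\|\Gamma\|\operatorname{tr}\Gamma$. ∎

**Lemma A.2.** *Let $U_i=PZ_i\widetilde P^T$ for $i\le2N$, where $P,\widetilde P$ are invertible lower triangular matrices and the $Z_i$ are independent standard Gaussian $d\times d$ matrices. If $N\ge C$, the output of (2.4) satisfies $\operatorname{cond}(V_{r^*}P)\le2$ with probability at least $1-Ce^{-cN}$. The constants are absolute.*

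*Proof.* Let $P_r$ be the leading $d_r\times d_r$ block of $P$ if $r^*-r$ is even, and of $\widetilde P$ otherwise. Define $Z_i^{(r)}$ from the $Z_i$ in the same way as $U_i^{(r)}$. By triangularity, $U_i^{(r)}=P_{r+1}Z_i^{(r)}P_r^T$. Put
$$G_r=V_rP_r,\qquad \mathcal Z_r=[Z_1^{(r)},\dots,Z_N^{(r)}],\qquad A_r=\mathcal Z_r(I_N\otimes G_r^T).$$
Then (2.4) gives $G_{r+1}^TG_{r+1}=(A_rA_r^T)^{-1}$ whenever $A_r$ has full row rank. Thus $\operatorname{cond}(G_{r+1})=\operatorname{cond}(A_r)$. Since $\operatorname{cond}(G_0)=1$, it suffices to bound the probability that step $r$ is the first at which the bound 2 is lost.

The matrix $G_r$ is a function of $\mathcal Z_0,\dots,\mathcal Z_{r-1}$. The two batches alternate and the blocks are nested. So the only entries of $\mathcal Z_r$ used earlier are those of $\mathcal Z_{r-2}$, and there are none if $r\le1$. Replace these entries by fresh standard normal variables. The resulting matrix $\mathcal Z_r'$ is standard Gaussian and independent of $\mathcal Z_0,\dots,\mathcal Z_{r-1}$. Let $A_r'=\mathcal Z_r'(I_N\otimes G_r^T)$ and $\sigma^2=N\|G_r\|_F^2$.

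If $\operatorname{cond}(G_r)\le2$, then
$$\|G_r\|\le\frac{2\sigma}{\sqrt{Nd_r}},\qquad \mathrm r(I_N\otimes G_r^TG_r)\ge\frac{Nd_r}4.$$
Since $d_{r+1}\le bd_r$ and $N\ge C$, Lemma A.1 places all singular values of $A_r'$ in $[5\sigma/6,7\sigma/6]$, except with conditional probability $2e^{-cNd_r}$.

Now let $r\ge2$. The number $x=d/b^{r^*-r+2}$ exceeds $1/b$, so $d_{r-2}=\lceil x\rceil\le bx\le d_r/b$. Apart from zero rows and columns, $\mathcal Z_r-\mathcal Z_r'$ is $\sqrt2$ times a standard Gaussian $d_{r-1}\times Nd_{r-2}$ matrix. For $N\ge b$, both dimensions are at most $Nd_r/b$.

The norm of a standard Gaussian $k\times l$ matrix exceeds $\sqrt k+\sqrt l+y$ with probability at most $e^{-y^2/2}$. Hence $\|\mathcal Z_r-\mathcal Z_r'\|\le3\sqrt{2Nd_r/b}$, except with probability $e^{-Nd_r/(2b)}$. On this event, if $\operatorname{cond}(G_r)\le2$,
$$\|A_r-A_r'\|\le6\sqrt{2/b}\;\sigma\le\sigma/6 .$$

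The singular values of $A_r$ therefore lie in $[2\sigma/3,4\sigma/3]$, which gives $\operatorname{cond}(G_{r+1})\le2$. The total failure probability is at most $\sum_r3e^{-cNd_r}\le Ce^{-cN}$, because $d_{r+2}\ge bd_r$. ∎

**Lemma A.3.** *In either setting of Theorem 3.1, the following hold simultaneously with probability at least $1-e^{-t}$.*

(a) *For all $k\le p$ and $\|\mathbf U\|_0\le2k$,*
$$|\langle\mathbf U,\widehat{\boldsymbol\delta}-\boldsymbol\delta\rangle|+|\langle\mathbf U,\widehat{\boldsymbol\mu}-\boldsymbol\mu\rangle|\le Ca_k\|\mathbf U\|_\Sigma .$$

(b) *$|\widehat\omega-\omega|\le C\sqrt{t/n}$ and $|\langle\mathbf B,\widehat{\boldsymbol\mu}-\boldsymbol\mu\rangle|\le C\Delta\sqrt{t/n}$.*

(c) *For all $k\le p$ with $\epsilon_k\le c_1$, and all $\mathbf U,\mathbf V$ whose supports have a union of size at most $2k$,*
$$|\langle\mathbf U,(\widehat\Sigma-\Sigma)\mathbf V\rangle|\le C\epsilon_k\|\mathbf U\|_\Sigma\|\mathbf V\|_\Sigma .$$

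*The constant $C$ does not increase when $c_1$ is decreased.*

*Proof.* Let $t'=C't$ for a large constant $C'$. Hoeffding's inequality gives $|\widehat\pi_k-\pi_k|\le\sqrt{t'/n}$ for both classes, except with probability $2e^{-t'}$. For small $c_0$, both class sizes are then at least $\pi_0n/2$, and the first part of (b) holds. Condition on such labels.

The errors $\widehat{\boldsymbol\delta}-\boldsymbol\delta$ and $\widehat{\boldsymbol\mu}-\boldsymbol\mu$ are centered Gaussian, each with covariance $v\Sigma$ for some $v\le C/n$. This gives the second part of (b). For either error, the supremum of its squared inner product with $\mathbf U$, over $\|\mathbf U\|_\Sigma=1$ and a fixed support of size $j$, is distributed as $v\chi_j^2$. There are at most $e^{\psi(j,p)}$ such supports, and $\psi(j,p)\ge j$. Apply the chi-square tail bound at level $e^{-2\psi(j,p)-t'}$ and sum over supports and over $j\le p$. This proves (a), except with probability $Ce^{-t'}$.

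For (c), let $\Gamma_m=W_m\Sigma_mW_m^T$, and let $w_m$ be its dimension. With identity weights, $\operatorname{cond}(\Gamma_m)\le\kappa^2$. With preconditioned weights, Lemma A.2 applied to the Cholesky factors of the slices gives $\operatorname{cond}(\Gamma_m)\le4$ for all $m$, except with probability $Ce^{-cn}$. Condition on these weights, which are independent of the contrasts in $\mathcal I$. In both cases $\prod_{l\ne m}w_l\ge q$, since $w_l=p_l$ for $l\ge2$ and $w_1\ge p_2$. Therefore
$$\mathrm r\Big(I_{|\mathcal I|}\otimes\bigotimes_{l\ne m}\Gamma_l\Big)\ge cnq. \tag{S.3}$$
For $M=1$, (S.3) is immediate.

Put $\gamma_m=\operatorname{tr}\Gamma_m$ and $\gamma=\prod_m\gamma_m$. For $J\subset\{1,\dots,p_m\}$, let
$$D_{m,J}=\frac{\gamma_m}{\gamma}\,(\Sigma_m)_{JJ}^{-1/2}(S_m)_{JJ}(\Sigma_m)_{JJ}^{-1/2}.$$
This matrix has the law of $Z\Gamma Z^T/\operatorname{tr}\Gamma$, where $\Gamma$ is the matrix in (S.3). Apply Lemma A.1 with $x=2\psi(|J|,p_m)+t'$ and sum over $m$ and $J$. Except with probability $Ce^{-t'}$,
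$$\|D_{m,J}-I\|\le C\epsilon_k\quad\text{whenever }|J|\le2k\text{ and }\epsilon_k\le1.$$
For $M\ge2$, Lemma A.1 with one row also gives $|T/\gamma-1|\le C\sqrt{t/(nq)}\le C\epsilon_k$, except with probability $2e^{-t'}$.

Any set of at most $2k$ tensor indices lies in a box $\mathcal J=J_1\times\dots\times J_M$ with $|J_m|\le2k$. On this box,
$$\Sigma_{\mathcal J\mathcal J}^{-1/2}\,\widehat\Sigma_{\mathcal J\mathcal J}\,\Sigma_{\mathcal J\mathcal J}^{-1/2}=(\gamma/T)^{M-1}\,D_{M,J_M}\otimes\dots\otimes D_{1,J_1}.$$
If $\epsilon_k\le c_1$ and $c_1$ is small, this matrix is within $C\epsilon_k$ of the identity in operator norm. This proves (c).

The total failure probability is at most $Ce^{-t'}+Ce^{-cn}$. It is at most $e^{-t}$ if $C'$ is chosen large and then $c_0$ small. ∎

**Lemma A.4.** *Let $\Delta\ge\Delta_0$, and let $\mathcal C$ assign $\mathbf z$ to class 2 when $\langle\mathbf A,\mathbf z-\boldsymbol\mu\rangle+\omega+\zeta>0$. Then*
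$$L_\theta(\mathcal C)\le C\{\|\mathbf A-\mathbf B\|_\Sigma^2+H(\zeta)\}.$$

*Proof.* Put $r=\|\mathbf A-\mathbf B\|_\Sigma$. By (S.2), we may assume $r\le\Delta/2$. Then $\sigma=\|\mathbf A\|_\Sigma\ge\Delta/2$. The angle $\vartheta$ between $\mathbf A$ and $\mathbf B$ in the $\Sigma$ inner product is acute, and $\Delta\sin\vartheta\le r$. Define
$$x_1=-\frac\Delta2+\frac\omega\Delta,\quad x_2=-\frac\Delta2-\frac\omega\Delta,\quad u=\frac{\Delta(1-\cos\vartheta)}2,\quad v=\frac{\omega+\zeta}{\sigma}-\frac\omega\Delta .$$
Since $\langle\mathbf A,\boldsymbol\delta\rangle=\sigma\Delta\cos\vartheta$,
$$R_\theta(\mathcal C)=\pi_1\Phi(x_1+u+v)+\pi_2\Phi(x_2+u-v),\qquad R_{\rm opt}=\pi_1\Phi(x_1)+\pi_2\Phi(x_2).$$
Moreover, $0\le\Delta u\le r^2/2$ and $\Delta|v|\le2|\zeta|+2|\omega|r/\Delta_0$.

Let $m_k=\phi(x_k)/\Phi(x_k)$ and $w_k=\pi_k\Phi(x_k)/R_{\rm opt}$. The Mills ratio bound $m_k\le1+|x_k|$ gives $\bar m:=m_1\vee m_2\le C\Delta$. By concavity of $\log\Phi$,
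$$R_\theta(\mathcal C)/R_{\rm opt}\le e^{\bar mu}\big(w_1e^{m_1v}+w_2e^{-m_2v}\big).$$
Since $\pi_1\phi(x_1)=\pi_2\phi(x_2)$, we have $w_1m_1=w_2m_2$. The bracket is therefore $\mathrm Ee^\chi$ for a centered random variable $\chi$ with $|\chi|\le\bar m|v|$. Hoeffding's lemma and the trivial bound give $\log\mathrm Ee^\chi\le H(\bar mv)$. Hence
$$L_\theta(\mathcal C)\le\bar mu+H(\bar mv)\le C\{r^2+H(\zeta)\}.\qquad∎$$

*Proof of Theorem 3.1.* If $\epsilon_s>c_1$, then $\ell\ge c_1^2\Delta^2$ and (ii) follows from (S.2). So assume $\epsilon_s\le c_1$, and work on the event of Lemma A.3. Put
$$\boldsymbol\xi=\widehat{\boldsymbol\delta}-\widehat\Sigma\mathbf B=(\widehat{\boldsymbol\delta}-\boldsymbol\delta)-(\widehat\Sigma-\Sigma)\mathbf B.$$
Then $\mathcal F(\mathbf B+\mathbf h)-\mathcal F(\mathbf B)=\langle\mathbf h,\widehat\Sigma\mathbf h\rangle-2\langle\mathbf h,\boldsymbol\xi\rangle$.

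*Step 1: the subset estimator.* For small $c_1$, part (c) makes $\widehat\Sigma$ positive definite on every support of size $s$, so (2.5) has a solution. Let $\mathbf h=\widehat{\mathbf B}-\mathbf B$. The supports of $\mathbf h$ and $\mathbf B$ have a union of size at most $2s$. By (a) and (c),
$$\tfrac12\|\mathbf h\|_\Sigma^2\le\langle\mathbf h,\widehat\Sigma\mathbf h\rangle\le2\langle\mathbf h,\boldsymbol\xi\rangle\le C(a_s+\Delta\epsilon_s)\|\mathbf h\|_\Sigma .$$
This proves (i). By (a), it also gives
$$|\langle\widehat{\mathbf B}-\mathbf B,\widehat{\boldsymbol\mu}-\boldsymbol\mu\rangle|\le Ca_s\rho\le C\rho^2. \tag{S.4}$$

*Step 2: the penalized estimators.* Let $\kappa<\infty$ and $s\le k\le\bar k$. We have
$$\Delta^2=\langle\mathbf B,\boldsymbol\delta\rangle\le\kappa^{M/2}\Delta\|\boldsymbol\delta\|_{(k)},\qquad \|\boldsymbol\delta\|_F\le\kappa^{M/2}\Delta,$$
so $\|\boldsymbol\delta\|_{(k)}\asymp\Delta$. By (a), $\|\widehat{\boldsymbol\delta}-\boldsymbol\delta\|_{(k)}\le Ca_k$. Since $\epsilon_k\le1$, it follows that $\widehat\rho_k\asymp a_k+\Delta\epsilon_k$. Parts (a) and (c) give $\|\boldsymbol\xi\|_{(k)}\le C(a_k+\Delta\epsilon_k)$. For large $C_\star$, therefore,
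$$\Lambda:=C_\star\widehat\rho_k\ge4\|\boldsymbol\xi\|_{(k)}.$$

We use the block decomposition of Candès, Romberg and Tao (2006). Split any $\mathbf h$ into blocks $\mathbf h_0,\mathbf h_1,\dots$ of $k$ entries, in decreasing order of magnitude. Since $\|\mathbf h_{j+1}\|_F\le\|\mathbf h_j\|_1/\sqrt k$, we have $\sum_j\|\mathbf h_j\|_F\le N_k(\mathbf h)$. Summing over blocks, and applying (c) to pairs of blocks, gives
$$|\langle\mathbf h,\mathbf U\rangle|\le\|\mathbf U\|_{(k)}N_k(\mathbf h)\ \text{ for all }\mathbf U,\qquad |\langle\mathbf h,(\widehat\Sigma-\Sigma)\mathbf h\rangle|\le C\epsilon_kN_k(\mathbf h)^2. \tag{S.5}$$

Suppose that the objective in (2.6) is no larger at $\mathbf B+\mathbf h$ than at $\mathbf B$. Sparsity of $\mathbf B$ gives
$$\|\mathbf B\|_1-\|\mathbf B+\mathbf h\|_1\le2\sqrt k\|\mathbf h\|_F-\|\mathbf h\|_1=\sqrt k\{3\|\mathbf h\|_F-N_k(\mathbf h)\}.$$
Consequently,
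$$0\le\langle\mathbf h,\widehat\Sigma\mathbf h\rangle\le\Lambda\{3\|\mathbf h\|_F-\tfrac12N_k(\mathbf h)\},$$
and so $N_k(\mathbf h)\le6\|\mathbf h\|_F$. For small $c_1$, (S.5) now gives $\langle\mathbf h,\widehat\Sigma\mathbf h\rangle\ge\frac12\kappa^{-M}\|\mathbf h\|_F^2$. Hence $\|\mathbf h\|_F\le6\kappa^M\Lambda$. The sublevel set is thus compact, a minimizer exists, and
$$N_k(\widehat{\mathbf B}^{(k)}-\mathbf B)\le36\kappa^MC_\star\widehat\rho_k\qquad(s\le k\le\bar k). \tag{S.6}$$

*Step 3: adaptation.* The sequence $\widehat\rho_k$ is nondecreasing, and $N_k$ is nonincreasing in $k$. By (S.6), $k=s$ satisfies (2.7), so $\widehat k\le s$. Using (2.7) with $j=s$, and (S.6) again,
$$N_s(\widehat{\mathbf B}-\mathbf B)\le108\kappa^MC_\star\widehat\rho_s\le C\rho .$$
This proves (i). Together with (a) and (S.5), it also gives (S.4).

*Step 4: prediction.* For either estimator, $\widehat{\mathcal C}$ has the form in Lemma A.4, with $\mathbf A=\widehat{\mathbf B}$ and $\zeta=\widehat\omega-\omega-\langle\widehat{\mathbf B},\widehat{\boldsymbol\mu}-\boldsymbol\mu\rangle$. By (b), (S.4) and $\Delta\ge\Delta_0$,
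$$|\zeta|\le C\Delta\sqrt{t/n}+C\rho^2.$$
Hence $H(\zeta)\le C\ell$. Lemma A.4 and (S.2) give (ii). ∎

### B. Proof of Theorem 3.2

We use three tools.

**Packing.** For $1\le k\le d$, there is a set of $J\ge2$ unit vectors in $\mathbb R^d$, each $k$-sparse, with pairwise distances at least $1/2$ and $\log J\ge c\psi(k,d)$. This is the Varshamov–Gilbert bound (Massart, 2007). Use Lemma 4.10 there for $k\le d/4$, and Lemma 4.7 on $\{\pm1\}^k$ otherwise. Note that $\psi(k-1,d-1)\ge\psi(k,d)/2$ for $2\le k\le d$.

**Testing.** The next lemma combines two classical inequalities. See Ma, Verchand and Samworth (2024) for a general treatment of confidence-dependent lower bounds.

**Lemma B.1.** *Let $t\ge2$ and $J\ge2$. Suppose that the sample laws under $\theta_1,\dots,\theta_J$ have pairwise Kullback–Leibler divergences at most $(\log J+t)/8$. Suppose also that no decision has loss below $r$ under two different $\theta_j$. Then every procedure has loss at least $r$ with probability greater than $e^{-t}$ under some $\theta_j$.*

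*Proof.* The events $\{\text{loss under }\theta_j<r\}$ are disjoint. If $\log J\le t$, the Bretagnolle–Huber inequality for two of the hypotheses gives a failure probability of at least $\frac14e^{-t/4}>e^{-t}$ under one of them. If $\log J>t$, Fano's inequality gives an average failure probability of at least $1-\frac14-\frac{\log2}2>e^{-2}\ge e^{-t}$. ∎

**Cross-pairing.** Let $\theta,\theta'$ have equal priors and class densities $f_1,f_2$ and $f_1',f_2'$. Pair the error on class 1 under each parameter with the error on class 2 under the other. For every classifier, this gives
$$R_\theta(\mathcal C)+R_{\theta'}(\mathcal C)\ge\frac12\int f_1\wedge f_2'+\frac12\int f_1'\wedge f_2 . \tag{S.7}$$

*Proof of Theorem 3.2.* It suffices to prove lower bounds of orders $\Delta^2\wedge a_s^2$ and $\Delta^2(1\wedge\epsilon_s^2)$ for both losses, and of order $H(\Delta\sqrt{t/n})$ for prediction. The largest of these has the claimed order.

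All families below have equal priors and separation exactly $\Delta$, so $R_{\rm opt}=Q(\Delta^2)$. Let $\mathbf e$ be the tensor with a one at $(1,\dots,1)$ and zeros elsewhere. Let $e_1$ denote the first coordinate vector.

*Family 1: the mean difference.* Take $\Sigma_m=I$ and $\eta^2=c(\Delta^2\wedge a_s^2)$. Let $\mathbf u$ range over a packing of $(s-1)$-sparse unit tensors orthogonal to $\mathbf e$, so that $\log J\gtrsim\psi(s,p)$. Set
$$\boldsymbol\mu_2=-\boldsymbol\mu_1=\tfrac12\mathbf B_{\mathbf u},\qquad \mathbf B_{\mathbf u}=\sqrt{\Delta^2-\eta^2}\,\mathbf e+\eta\mathbf u .$$
These parameters belong to $\mathcal G$. The divergences are at most $n\eta^2/2$, which meets the condition of Lemma B.1 for small $c$. For $\mathbf u\ne\mathbf v$ we have $\|\mathbf B_{\mathbf u}-\mathbf B_{\mathbf v}\|_F\ge\eta/2$. This gives the estimation bound.

Both pairs of densities in (S.7) have squared distance
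$$\tfrac14\|\mathbf B_{\mathbf u}+\mathbf B_{\mathbf v}\|_F^2=\Delta^2-\tfrac14\|\mathbf B_{\mathbf u}-\mathbf B_{\mathbf v}\|_F^2\le\Delta^2-\eta^2/16 .$$
By (S.1), the larger of the two risks is at least $e^{\eta^2/128}Q(\Delta^2)$. Lemma B.1 gives the prediction bound.

*Family 2: the covariance.* If $\Delta^2<10q$, then $\Delta^2\epsilon_s^2\le10a_s^2$ and Family 1 suffices. So assume $\Delta^2\ge10q$.

Let $u$ range over a packing of $(s\wedge p_1-1)$-sparse unit vectors in $\mathbb R^{p_1}$ orthogonal to $e_1$, so that $\log J\gtrsim\psi(s,p_1)$. With $\eta^2=c(1\wedge\epsilon_s^2)$, set
$$\Sigma_1=(I+\eta e_1u^T)(I+\eta e_1u^T)^T,\qquad \Sigma_m=I\ \ (m\ge2),\qquad \boldsymbol\mu_2=-\boldsymbol\mu_1=\tfrac\Delta2\mathbf e .$$
The eigenvalues of $\Sigma_1$ lie in $[(1-\eta)^2,(1+\eta)^2]$. For small $c$, this interval is contained in $[\kappa^{-1},\kappa]$, and $\eta\le1/2$.

Since $\Sigma_1^{-1}e_1=e_1-\eta u$, the mode-1 unfolding of $\mathbf B_u$ is $\Delta(e_1-\eta u)e_1^T$. Thus $\mathbf B_u$ is $s$-sparse and $\langle\mathbf B_u,\boldsymbol\delta\rangle=\Delta^2$, so these parameters belong to $\mathcal G$.

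Let $V$ consist of rows $2,\dots,p_1$ of the $p_1\times q$ unfolding of an observation, and regard $u$ as a vector in $\mathbb R^{p_1-1}$. The matrix $V$ is standard Gaussian under every hypothesis and in both classes. Given $V$ and the label, the first row has law
$$N\big(\pm\tfrac\Delta2e_1+\eta V^Tu,\ I_q\big). \tag{S.8}$$
For $u\ne v$, put $\tau=\eta\|u-v\|_2\in[\eta/2,2\eta]$. By (S.8), the divergence between the sample laws is $nq\tau^2/2\le2nq\eta^2$. This meets the condition of Lemma B.1 for small $c$. Also $\|\mathbf B_u-\mathbf B_v\|_F=\Delta\tau$ and $\|\cdot\|_\Sigma\ge\frac12\|\cdot\|_F$. This gives the estimation bound of order $\Delta^2\eta^2$.

For prediction, compute the overlaps in (S.7) conditionally on $V$. The larger of the two risks is at least $\mathrm E\,Q(\|\Delta e_1+\tau Z\|_2^2)$, where $Z\sim N(0,I_q)$. For $\alpha\ge1/8$,
$$\begin{aligned}\mathrm E\,e^{-\alpha\|\Delta e_1+\tau Z\|_2^2}&=(1+2\alpha\tau^2)^{-q/2}\exp\Big(-\frac{\alpha\Delta^2}{1+2\alpha\tau^2}\Big)\\&\ge e^{-\alpha\Delta^2}\exp\Big\{\alpha\tau^2\Big(\frac{2\alpha\Delta^2}{1+2\alpha\tau^2}-q\Big)\Big\}\\&\ge e^{-\alpha\Delta^2}e^{\tau^2\Delta^2/80}.\end{aligned}$$
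The last step uses $q\le\Delta^2/10$ and $2\alpha/(1+2\alpha\tau^2)\ge1/5$, which holds because $\tau\le1$. Integrating against $\nu$ in (S.1), the larger risk is at least $e^{\eta^2\Delta^2/320}Q(\Delta^2)$. Lemma B.1 gives the prediction bound.

*Family 3: the intercept.* Take $\Sigma_m=I$ and $\boldsymbol\delta=\Delta\mathbf e$, with midpoint $\boldsymbol\mu=0$ or $\boldsymbol\mu=\eta\mathbf e$. Here $\eta=c\sqrt{t/n}$, with $c$ small enough that $\eta\le1\wedge\Delta_0$ and the divergence $n\eta^2/2$ is at most $t/8$.

Put $x=\Delta/2$ and $G(y)=\Phi(-x-y)+\Phi(-x+y)$. By (S.7), the two risks sum to at least $G(\eta/2)$, while $G(0)=2R_{\rm opt}$. For $0\le y\le1$, using $\phi(x)\ge x\Phi(-x)$,
$$G'(y)=2\phi(x)e^{-y^2/2}\sinh(xy)\ge\tfrac12G(0)\,x\sinh(xy).$$
Integration gives $G(y)\ge G(0)\cosh^2(xy/2)$. The larger of the two losses is therefore at least
$$2\log\cosh(\Delta\eta/8)\gtrsim H(\Delta\sqrt{t/n}).$$
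Lemma B.1 with $J=2$ completes the proof. ∎

### C. Proof of Theorem 3.3

*Upper bound.* Fix $k<l$ and condition on which observations have labels in $\{k,l\}$. These observations form an i.i.d. binary sample with priors at least $\pi_0$. Its size is at least $\pi_0n$, except with probability $e^{-cn}$.

Let $L_{kl}$ be the loss of $\widehat{\mathcal C}_{kl}$ in this binary problem, and put $x_{kl}=\Delta_{kl}^2-\Delta^2$. Apply Theorem 3.1 and take a union bound over pairs. With probability at least $1-e^{-t}$, the estimation claims hold and, for all pairs,
$$L_{kl}\le z\,\Delta_{kl}^2/\Delta^2=z(1+x_{kl}/\Delta^2),\qquad z:=C\ell .$$
If $z>\Delta^2/16$, the prediction claim follows from (S.2). So assume $z\le\Delta^2/16$.

Let $g_k=\pi_kf_k$, where $f_k$ is the density of class $k$. At every point, the knockout provides a chain of distinct classes from the Bayes class to the final winner, each beaten by the next. Telescoping along this chain gives
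$$\max_kg_k-g_{\widehat{\mathcal C}}\le\sum_{k<l}\big(g_k\vee g_l-g_{\widehat{\mathcal C}_{kl}}\big).$$
Let $O_{kl}=\int g_k\wedge g_l$. Integration yields
$$R_\theta(\widehat{\mathcal C})-R_{\rm opt}\le\sum_{k<l}O_{kl}(e^{L_{kl}}-1).$$
Comparison with the midpoint rule and (S.1) give
$$O_{kl}\le Q(\Delta_{kl}^2)\le e^{-x_{kl}/8}Q(\Delta^2)\le e^{-x_{kl}/8}R_{\rm opt}/(2\pi_0).$$
Also,
$$e^{L_{kl}}-1\le L_{kl}e^{L_{kl}}\le z(1+x_{kl}/\Delta_0^2)\,e^{z+x_{kl}/16}.$$
The function $(1+x/\Delta_0^2)e^{-x/16}$ is bounded on $x\ge0$. Hence
$$R_\theta(\widehat{\mathcal C})/R_{\rm opt}\le1+Cze^z\le e^{(1+C)z}.$$
Together with (S.2), this proves (i).

*Lower bound.* Extend each family in Section B by giving every class prior $1/K$ and setting $\boldsymbol\mu_k=kD\mathbf e$ for $k\ge3$. All $\mathbf B_{kl}$ remain $s$-sparse, and the divergences do not increase. For large $D$, the smallest separation is $\Delta$. As $D\to\infty$, uniformly over the finite family,
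$$R_{\rm opt}\le\sum_{k<l}O_{kl}=\frac2KQ(\Delta^2)+o(1).$$
Given a $K$-class rule $\mathcal C$, let $\mathcal C'$ equal 2 where $\mathcal C=2$, and 1 elsewhere. The risk of $\mathcal C$ is at least $2/K$ times the binary risk of $\mathcal C'$. So the loss of $\mathcal C$ is at least the binary loss of $\mathcal C'$ minus $o(1)$, uniformly in $\mathcal C$. For sufficiently large $D$, Lemma B.1 therefore applies to each family with half of its binary threshold. This proves (ii). ∎

## References

AZIZ-free alphabetical order is used; preprints are identified by their arXiv numbers.

BELLEC, P. C., LECUÉ, G. and TSYBAKOV, A. B. (2018). Slope meets Lasso: improved oracle bounds and optimality. *Annals of Statistics* **46** 3603–3642.

BEYGELZIMER, A., LANGFORD, J. and RAVIKUMAR, P. (2009). Error-correcting tournaments. In *Algorithmic Learning Theory* 247–262.

CAI, T. T. and ZHANG, L. (2019). High dimensional linear discriminant analysis: optimality, adaptive algorithm and missing data. *Journal of the Royal Statistical Society, Series B* **81** 675–705.

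CANDÈS, E. J., ROMBERG, J. and TAO, T. (2006). Stable signal recovery from incomplete and inaccurate measurements. *Communications on Pure and Applied Mathematics* **59** 1207–1223.

CHEN, E., HAN, Y. and LI, J. (2024). High-dimensional tensor classification with CP low-rank discriminant structure. arXiv:2409.14397.

CRAIG, J. W. (1991). A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. In *IEEE MILCOM* 571–575.

DUTILLEUL, P. (1999). The MLE algorithm for the matrix normal distribution. *Journal of Statistical Computation and Simulation* **64** 105–123.

FANG, E. X., MEI, Y., SHI, Y., XU, Q. and ZHAO, T. (2023). Pivotal estimation of linear discriminant analysis in high dimensions. *Journal of Machine Learning Research* **24**. arXiv:2309.09831.

FRANKS, C., OLIVEIRA, R., RAMACHANDRAN, A. and WALTER, M. (2026). Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. *Annals of Statistics* **54** 93–119.

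HE, H. and CHENG, G. (2026). Tensor-normal maximum likelihood estimation at the operator-norm sample threshold. arXiv:2608.10488.

LAURENT, B. and MASSART, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics* **28** 1302–1338.

LEPSKI, O. V. (1991). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications* **35** 454–466.

MA, T., VERCHAND, K. A. and SAMWORTH, R. J. (2024). High-probability minimax lower bounds. arXiv:2406.13447.

MASSART, P. (2007). *Concentration Inequalities and Model Selection*. Springer, Berlin.

MIN, K. and MAI, Q. (n.d.). Optimality in high-dimensional tensor discriminant analysis. Manuscript, Florida State University.

PAN, Y., MAI, Q. and ZHANG, X. (2019). Covariate-adjusted tensor classification in high dimensions. *Journal of the American Statistical Association* **114** 1305–1319.

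WANG, N., WANG, W. and ZHANG, X. (2024). Parsimonious tensor discriminant analysis. *Statistica Sinica* **34** 157–180.
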